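# An Almost Sure $o(1/\sqrt k)$ Rate for Incremental Constraint Projection

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study stochastic convex optimization over an intersection of many convex sets, using the sampled projection method ICPM-SMC of Liu, Gu and Wang. Their rate for the expected objective error is $O(k^{-1/2+\gamma})$, $\gamma>0$, and later work gives $O(1/\sqrt k)$. Under the original assumptions, we prove that restarts and a clipped, linearly decreasing step size give $o(1/\sqrt k)$ on every problem, both in expectation and almost surely. One sampled constraint per iteration suffices. The result follows from a bound, uniform over problems of a given dimension, on the number of dyadic times at which the error exceeds $\delta/\sqrt k$. We also prove two lower bounds for arbitrary stochastic gradient methods. No method has a faster rate on every problem, and no method whose output always converges to a point has even the rate $O(1/\sqrt k)$ on every problem.

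## 1 Introduction

This paper concerns the stochastic optimization problem

$$\min_x\ \big\{F(x)=\mathbf E[f(x;v)]\big\}\qquad\text{s.t. } x\in X=\bigcap_{i=1}^m X_i, \tag{1}$$

where $F:\mathbb R^n\to\mathbb R$ is convex and the sets $X_i$ are closed and convex. Let $F^*$ be the optimal value and $\Pi_X$ the projection onto $X$. The quality of a point is measured by

$$\Delta(x)=F(\Pi_Xx)-F^*,\qquad d(x)=|x-\Pi_Xx|.$$

Following [1], we call $\mathbf E\Delta$ the *expected projected objective (EPO) error*.

Projected stochastic gradient descent (SGD) evaluates $\Pi_X$ at every step, which is impractical for large $m$. Nedić [2] and Wang and Bertsekas [3] use one sampled constraint instead. Liu, Gu and Wang [1] combine the projections onto several sampled constraints, and call the resulting method ICPM-SMC.

For non-summable, square-summable step sizes, Theorem 1 of [1] gives almost sure convergence. Their Theorem 2 gives an EPO error of $O(k^{a-1})$ for steps $k^{-a}$, $1/2<a<1$. Wang, Chen, Liu and Gu [4] obtain $O(1/\sqrt k)$ for bounded sets. Methods for functional constraints [5, 6] reach the same order, in some settings up to logarithms. This is the minimax order at any prescribed iteration count [7]. Two questions remain.

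- The hard problem in a minimax bound changes with $k$. Can one method beat $1/\sqrt k$ on every fixed problem?
- The almost sure rates known to us for general convex problems lose an unbounded factor. An example is the rate $o(k^{-1/2+\gamma})$ for averaged SGD [8]. Is some loss, such as an iterated logarithm, necessary?

We answer both. Keeping the assumptions and the projection step of [1], we construct outputs $\hat x_k$ such that

$$\sqrt k\,\Delta(\hat x_k)\longrightarrow0\qquad\text{almost surely and in every }L^q,\ q<\infty .$$

We require no smoothness, growth condition, uniqueness of the solution or boundedness of $X$. The noise needs only two moments. The rate cannot be improved (Theorem 2). When the solution is not unique, the outputs need not converge to a single point, and this is unavoidable (Theorem 3).

Several ingredients come from earlier work. Horizon-dependent steps with last-iterate error $O(1/\sqrt T)$ are due to Jain, Nagaraj and Netrapalli [9]. The linear schedule is analyzed by Zamani and Glineur [10] and by Liu and Zhou [11]. Clipping is a standard treatment of heavy tails [12]. The Moreau envelope serves as a Lyapunov function in [13], and in the almost sure last-iterate analysis of [14]. That shrinking steps adapt to the growth of $F$ is an idea from localization methods [15]. Distances between sublevel sets are studied by Bolte, Daniilidis, Ley and Mazet [16], and our estimate for them uses the parallel-body device of Dudley [17].

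The closest little-$o$ results we know concern empirical risk minimization. For exact empirical minimizers on a compact set, the rate $o(1/\sqrt k)$ in probability follows from classical asymptotics [18]. A similar rate appears in classification [19]. To our knowledge, the almost sure rate proved here is new for stochastic subgradient methods even when $m=1$.

Section 2 gives the algorithm, and Section 3 the assumptions and basic estimates. Section 4 proves the rate and its optimality. Section 5 treats stability, and Section 6 concludes.

## 2 Algorithms

**Algorithm 1 (ICPM-SMC with restarts).** Fix $x_0\in\mathbb R^n$ and $R>0$. A *run of length $T$* starts at $x_0$ and performs the following steps for $k=0,\dots,T-1$.

1. Sample a stochastic subgradient $g_k=g(x_k,v_k)$ and clip it:
$$\hat g_k=g_k\min\Big\{1,\ \frac{\sqrt{T-k}\,(1+|x_k-x_0|)}{|g_k|}\Big\},$$
with $\hat g_k=0$ if $g_k=0$.
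2. With $t_k=1-k/T$ and $\alpha_k=Rt_k/\sqrt T$, set $y_{k+1}=x_k-\alpha_k\hat g_k$.
3. Sample sets $\omega_{k,1},\dots,\omega_{k,M_k}$ from $\{X_i\}$, choose nonnegative weights $w_k(i)$ with sum one, and set
$$x_{k+1}=\sum_{i=1}^{M_k}w_k(i)\,\Pi_{\omega_{k,i}}y_{k+1}.$$

Perform runs of lengths $1,2,4,\dots$ in succession. After $k$ iterations in total, the output $\hat x_k$ is the final point of the last completed run.

The run that produces $\hat x_k$ has length greater than $k/4$. Clipping only rescales the step, so each run is ICPM-SMC with a data-dependent step size. No problem constant has to be known.

Step 3 includes both schemes of [1]. ICAPM uses equal weights, and MDPM puts all weight on a sampled set farthest from $x_k$.

## 3 Assumptions and Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. Within a run, $\mathscr F_k$ is the history before the samples of step $k$ are drawn, and $\mathbf E_k=\mathbf E[\,\cdot\mid\mathscr F_k]$. Put

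$$d_k=d(x_k),\qquad Q_k=\sum_i w_k(i)\operatorname{dist}^2(x_k,\omega_{k,i})\in[0,d_k^2].$$

**Assumption 1.**

(a) Problem (1) has an optimal solution $x^*$.

(b) For every $x$, we have $\mathbf E_k\,g(x,v_k)=G(x)\in\partial F(x)$ and $\mathbf E_k|g(x,v_k)|^2\le B^2(1+|x-x^*|)^2$.

(c) There is $C\in(0,1)$ such that $\mathbf E_kQ_k\ge Cd_k^2$ for all $k$.

These conditions follow from those of [1]. Part (b) follows from their conditions (20)–(22), with (22) read as the second-moment bound used in their proofs. Part (c) is their Lemma 2. Indeed, suppose that $d^2(x)\le\eta\max_i\operatorname{dist}^2(x,X_i)$ and that each sample equals any given $X_i$ with conditional probability at least $\rho/m$. Then $\mathbf E_kQ_k\ge\frac{\rho}{m\eta}d_k^2$, both for $\mathscr F_k$-measurable weights and for MDPM.

For the upper bounds we translate coordinates so that $x^*=0$, and write

$$\varepsilon=T^{-1/2},\qquad V_k=1+|x_k|,\qquad V=\max_{0\le k\le T}V_k .$$

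The letter $c$ denotes constants that depend only on $n,B,C,R,|x_0-x^*|$ and the moment order $q$ in use. The threshold $T_*$ has the same dependence.

Since $|G(x)|\le B(1+|x|)$ and $|\Pi_Xx|\le|x|$, we have

$$|F(x)-F(\Pi_Xx)|\le B(1+|x|)\,d(x),\qquad \Delta(x)\le B(1+|x|)^2. \tag{2}$$

Let $\beta_k=\mathbf E_k\hat g_k-G(x_k)$ and $\xi_k=\hat g_k-\mathbf E_k\hat g_k$. Clipping a vector $g$ at level $L$ changes it by at most $|g|^2/L$. Also, $1+|x_k-x_0|$ lies between $V_k/V_0$ and $V_kV_0$. Therefore

$$|\hat g_k|+|\xi_k|\le c\sqrt{T-k}\,V_k,\qquad \mathbf E_k|\xi_k|^2\le\mathbf E_k|\hat g_k|^2\le B^2V_k^2,\qquad |\beta_k|\le\frac{cV_k}{\sqrt{T-k}}. \tag{3}$$

We use two classical inequalities, for $q\ge2$. The first is Burkholder's inequality [21, Theorem 21.1]. If $Y_k$ is $\mathscr F_{k+1}$-measurable and $\mathbf E_kY_k=0$, then

$$\Big\|\max_l\Big|\sum_{k\le l}Y_k\Big|\Big\|_q\le c\,\Big\|\Big(\sum_k\mathbf E_kY_k^2\Big)^{1/2}\Big\|_q+c\,\big\|\max_k|Y_k|\big\|_q. \tag{4}$$

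The second is Garsia's lemma [22]. Let finitely many nonnegative $Y_k\in L^q$ be $\mathscr F_k$-measurable, and let $U\ge0$. Then

$$\mathbf E_l\sum_{k\ge l}Y_k\le\mathbf E_lU\ \text{ for all }l\quad\Longrightarrow\quad\Big\|\sum_kY_k\Big\|_q\le q\|U\|_q. \tag{5}$$

To see (5), let $S_l$ be the partial sums and $S$ the total. Then $S^q\le q\sum_l(S_l^{q-1}-S_{l-1}^{q-1})\sum_{k\ge l}Y_k$. Hence $\mathbf ES^q\le q\mathbf E[S^{q-1}U]$, and Hölder's inequality finishes the argument.

The first lemma is a variant of Lemma 1 of [1].

**Lemma 1 (Projection Step).** *Under Assumption 1 the following hold.*

*(a) For every $z\in X$,*
$$|x_{k+1}-z|^2\le|y_{k+1}-z|^2-\max\{0,\ Q_k/2-\alpha_k^2|\hat g_k|^2\}.$$

*(b) There is $\theta_k\in[0,1]$ with $\mathbf E_k\theta_k^2\le1-C$ and $d_{k+1}\le\theta_kd_k+\alpha_k|\hat g_k|$. Consequently,*
$$\mathbf E_kd_{k+1}^2\le(1-C/2)\,d_k^2+c\alpha_k^2V_k^2. \tag{6}$$

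**Proof.** For any $y$ and any $z\in X$, Jensen's inequality and the projection inequality give

$$\Big|\sum_iw_k(i)\Pi_{\omega_{k,i}}y-z\Big|^2\le|y-z|^2-\sum_iw_k(i)\operatorname{dist}^2(y,\omega_{k,i}). \tag{7}$$

For (a), take $y=y_{k+1}$ and use $\operatorname{dist}^2(y,\omega)\ge\frac12\operatorname{dist}^2(x_k,\omega)-|y-x_k|^2$.

For (b), let $x'=\sum_iw_k(i)\Pi_{\omega_{k,i}}x_k$. Taking $y=x_k$ and $z=\Pi_Xx_k$ in (7) gives $d^2(x')\le d_k^2-Q_k$. Projections are nonexpansive, so $|x_{k+1}-x'|\le\alpha_k|\hat g_k|$. Set $\theta_k^2=1-Q_k/d_k^2$, with $\theta_k=0$ if $d_k=0$. Finally, (6) follows from $(a+b)^2\le(1+C/2)a^2+(1+2/C)b^2$. ∎

**Lemma 2 (Moments of the Iterates).** *Under Assumption 1, $\|V\|_q\le c$ for every $q\ge2$ and $T\ge1$. Moreover, $\mathbf Ed_T^2\le cT^{-3}$.*

**Proof.** Let $W_k=1+|x_k|^2$ and $0<\gamma\le1/2$. Lemma 1(a) with $z=0$ gives $W_{k+1}\le W_k(1+Y_k)$, where

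$$Y_k=\big(-2\alpha_k\langle\hat g_k,x_k\rangle+2\alpha_k^2|\hat g_k|^2-\gamma Q_k\big)/W_k .$$

Since $\alpha_k\sqrt{T-k}\le R$, we have $-1<Y_k\le c$. Thus $(1+Y_k)^q\le1+qY_k+c_1Y_k^2$, with $c_1$ independent of $\gamma$.

By (2), $\langle G(x_k),x_k\rangle\ge F(x_k)-F^*\ge-BV_kd_k$. Using (3), $\alpha_k/\sqrt{T-k}\le R/T$ and $Q_k\le d_k^2\le W_k$, we obtain

$$\mathbf E_kY_k\le\frac cT+\frac{c\alpha_kd_k}{\sqrt{W_k}}-\frac{\gamma Cd_k^2}{W_k},\qquad \mathbf E_kY_k^2\le\frac cT+\frac{2\gamma^2d_k^2}{W_k}.$$

Choose $\gamma$ with $4c_1\gamma\le qC$. Maximizing over $d_k/\sqrt{W_k}$ then gives $\mathbf E_k(1+Y_k)^q\le1+c/T$. So $(1+c/T)^{-k}W_k^q$ is a nonnegative supermartingale, and $\mathbf P(\max_kW_k\ge y)\le cy^{-q}$ for all $y>0$. Since $V_k^2\le2W_k$, this proves $\|V\|_q\le c$.

Iterating (6) now gives

$$\mathbf Ed_T^2\le(1-C/2)^Td_0^2+cT^{-3}\sum_{s\ge1}s^2(1-C/2)^{s-1}\le cT^{-3}.\qquad∎$$

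## 4 Convergence and Convergence Rate

Section 4.1 shows that a run ends at an objective value not much above that of some point with a small subgradient. Section 4.2 shows that, at all but a few scales, such a point has error much smaller than $T^{-1/2}$. Section 4.3 combines these facts, and Section 4.4 proves that the resulting rate is optimal.

### 4.1 Analysis of One Run

Define

$$u_k=\max\{t_k,T^{-1/2}\},\qquad\lambda_k=\tfrac R5\sqrt T\,u_k^{7/3},\qquad a_k=T^{-3/2}u_k^{-1/3}.$$

Direct calculation gives, for $0\le k<T$,

$$1\le\frac{u_k}{u_{k+1}}\le1+T^{-1/2},\quad 0\le\lambda_k-\lambda_{k+1}\le\frac{\alpha_k}2,\quad\alpha_k\le c\lambda_{k+1},\quad\frac{\alpha_k^2}{\lambda_{k+1}}\le ca_k. \tag{8}$$

For the second inequality, the difference is zero if $t_k\le T^{-1/2}$, and is otherwise at most $\frac7{15}Rt_k^{4/3}/\sqrt T$.

For $\tau\in[T^{-1/2},1]$, let $I(\tau)=\{0\le k<T:t_k\le\tau\}$. This set consists of the last $\lfloor\tau T\rfloor$ steps, and $u_k\le\tau$ on it. We have

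$$\sum_{k\in I(\tau)}a_k\le\tfrac32\varepsilon\tau^{2/3},\qquad\max_{k\in I(\tau)}(T-k)a_k\le\varepsilon\tau^{2/3},\qquad\sum_{k\in I(\tau)}\alpha_k\ge\frac{R\tau^2}{4\varepsilon}. \tag{9}$$

The error incurred at step $k$ will be measured by

$$H_k=a_k\big(|\hat g_k|^2+V_k^2\big)+d_k^2/\lambda_k .$$

**Lemma 3 (Accumulated Error).** *Let Assumption 1 hold, and let $q\ge2$, $T\ge T_*$ and $\tau\in[T^{-1/2},1]$. Then $H(\tau):=\sum_{k\in I(\tau)}H_k$ satisfies $\|H(\tau)\|_q\le c\varepsilon\tau^{2/3}$.*

**Proof.** Write $I=I(\tau)$ and $A=\varepsilon\tau^{2/3}$. By (9), $\sum_Ia_kV_k^2\le cAV^2$.

By (3) and (9), each term $a_k|\hat g_k|^2$ with $k\in I$ is at most $cAV_k^2$, and the conditional means of these terms sum to at most $cAV^2$. Their conditional variances therefore sum to at most $cA^2V^4$. Inequality (4) and Lemma 2 give $\|\sum_Ia_k|\hat g_k|^2\|_q\le cA$.

It remains to treat $D_k=d_k^2/\lambda_k$. We first bound $\max_ID_k$. By (3) and Lemma 2, $\mathbf E|\hat g_k|^{2q}\le c(T-k)^{q-1}$. Lemma 1(b) then yields

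$$\|d_{k+1}\|_{2q}\le(1-C)^{1/(2q)}\|d_k\|_{2q}+cb_k,\qquad b_k=\big(u_k^{3q-1}/T\big)^{1/(2q)}.$$

We have $b_k/b_{k+1}\le(1+T^{-1/2})^{3/2}$. For $T\ge T_*$, the ratios $r_k=\|d_k\|_{2q}/b_k$ thus satisfy $r_{k+1}\le\vartheta r_k+c$, with $\vartheta<1$ depending only on $C$ and $q$. As $r_0=d_0T^{1/(2q)}$, it follows that

$$\mathbf Ed_k^{2q}\le cu_k^{3q-1}\Big(\vartheta^k+\frac1T\Big),\qquad\mathbf ED_k^q\le c\varepsilon^qu_k^{2q/3-1}\Big(\vartheta^k+\frac1T\Big).$$

Next, $\sum_I(\vartheta^k+1/T)\le c\tau$. This is clear for $\tau\ge1/2$. For smaller $\tau$, every $k\in I$ is at least $T/2$, while $\tau\ge T^{-1/2}$. Hence $\sum_I\mathbf ED_k^q\le cA^q$, and so $\|\max_ID_k\|_q\le cA$.

For $T\ge T_*$, (6) and (8) give $\mathbf E_kD_{k+1}\le(1-C/4)D_k+ca_kV_k^2$. Consequently, for $l\in I$,

$$\mathbf E_l\sum_{k=l}^{T-1}D_k\le c\,\mathbf E_l\big[\max_ID_k+AV^2\big].$$

Now (5) gives $\|\sum_ID_k\|_q\le cA$. ∎

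Let $\bar F$ equal $F-F^*$ on $X$ and $+\infty$ elsewhere. Its Moreau envelope is

$$\Psi_\lambda(x)=\min_z\Big\{\bar F(z)+\frac{|x-z|^2}{2\lambda}\Big\}\ge0 .$$

Put $\psi_k=\Psi_{\lambda_k}(x_k)$. Let $z_k$ be the minimizer in $\Psi_{\lambda_{k+1}}(x_k)$, and let $p_k=(x_k-z_k)/\lambda_{k+1}$. Then $p_k$ is $\mathscr F_k$-measurable and $p_k\in\partial\bar F(z_k)$. Also $|z_k|\le|x_k|$, because the proximal map is nonexpansive and fixes $0$.

**Lemma 4 (Descent Inequality).** *Under Assumption 1, for $0\le k<T$,*

$$\psi_{k+1}\le\psi_k-\frac{\alpha_k}4|p_k|^2-\alpha_k\langle p_k,\xi_k\rangle+cH_k. \tag{10}$$

**Proof.** Write $\lambda=\lambda_{k+1}$, so that $\Psi_\lambda(x_k)=\bar F(z_k)+\lambda|p_k|^2/2$. The subgradient inequality at $z_k$ reads

$$\bar F(z)\ge\bar F(z_k)+\lambda|p_k|^2+\langle p_k,z-x_k\rangle\qquad\text{for all }z. \tag{11}$$

Add $|x_k-z|^2/(2\lambda_k)$ to both sides and minimize over $z$. With (8), this gives

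$$\Psi_\lambda(x_k)\le\psi_k+\tfrac12(\lambda_k-\lambda)|p_k|^2\le\psi_k+\tfrac14\alpha_k|p_k|^2. \tag{12}$$

By Lemma 1(a), $|x_{k+1}-z_k|\le|y_{k+1}-z_k|$. Therefore

$$\psi_{k+1}\le\Psi_\lambda(x_k)-\alpha_k\langle p_k,\,G(x_k)+\beta_k+\xi_k\rangle+\frac{\alpha_k^2|\hat g_k|^2}{2\lambda}. \tag{13}$$

Convexity, (2), and (11) at $z=\Pi_Xx_k$ give

$$\lambda\langle p_k,G(x_k)\rangle\ge F(x_k)-F(z_k)\ge\lambda|p_k|^2-|p_k|d_k-BV_kd_k .$$

By Young's inequality and (8),

$$-\alpha_k\langle p_k,G(x_k)\rangle\le-\tfrac34\alpha_k|p_k|^2+\frac{\alpha_kd_k^2}{\lambda^2}+\frac{\alpha_kBV_kd_k}{\lambda}\le-\tfrac34\alpha_k|p_k|^2+cH_k .$$

Also $-\alpha_k\langle p_k,\beta_k\rangle\le\frac14\alpha_k|p_k|^2+\alpha_k|\beta_k|^2$, and (3) gives $\alpha_k|\beta_k|^2\le cT^{-3/2}V_k^2\le cH_k$. The last term of (13) is at most $cH_k$ by (8). Substituting these bounds and (12) into (13) proves (10). ∎

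**Lemma 5 (A Comparison Point with Small Subgradient).** *Let Assumption 1 hold, and let $q\ge2$, $T\ge T_*$ and $\tau\in[T^{-1/2},1]$. There are random $z\in X$, $p\in\partial\bar F(z)$ and $Z\ge1$ such that $\|Z\|_q\le c$ and*

$$1+|z|\le Z,\qquad|p|\le\frac{\varepsilon Z}\tau,\qquad\Delta(x_T)\le\bar F(z)+\varepsilon\tau^{1/3}Z. \tag{14}$$

**Proof.** Define

$$\psi=\max_{k\le T}\psi_k,\qquad J=\sum_{k<T}\alpha_k|p_k|^2,\qquad N(\tau)=\max_l\Big|\sum_{k\in I(\tau),\,k\le l}\alpha_k\langle p_k,\xi_k\rangle\Big| .$$

We have $\lambda_{k+1}|p_k|^2/2\le\Psi_{\lambda_{k+1}}(x_k)\le(\lambda_k/\lambda_{k+1})\psi_k$. Hence $\alpha_k^2|p_k|^2\le ca_k\psi_k$, by (8).

Consider the martingale in $N(\tau)$. By (3) and (9), both the sum of its conditional variances and its largest squared increment are at most $c\varepsilon\tau^{2/3}\psi V^2$. Inequality (4), Hölder's inequality and Lemma 2 give

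$$\|N(\tau)\|_q\le c\big(\varepsilon\tau^{2/3}\|\psi\|_q\big)^{1/2}. \tag{15}$$

The bound $\psi_k\le|x_k|^2/(2\lambda_k)$ shows that $\|\psi\|_q<\infty$ and $\psi_0\le c\varepsilon$. Summing (10) shows that both $\psi$ and $J/4$ are at most $\psi_0+N(1)+cH(1)$. By Lemma 3 and (15), $\|\psi\|_q\le c\varepsilon+c(\varepsilon\|\psi\|_q)^{1/2}$. It follows that

$$\|\psi\|_q\le c\varepsilon,\qquad\|J\|_q\le c\varepsilon,\qquad\|N(\tau)\|_q\le c\varepsilon\tau^{1/3}. \tag{16}$$

Choose $l\in I(\tau)$ minimizing $|p_l|$, and set $z=z_l$ and $p=p_l$. By (9),

$$|p|^2\le\frac{4\varepsilon J}{R\tau^2}.$$

Since $\lambda_{l+1}\le c\tau^{7/3}/\varepsilon$, we get

$$\psi_l\le\Psi_{\lambda_{l+1}}(x_l)=\bar F(z)+\tfrac12\lambda_{l+1}|p|^2\le\bar F(z)+c\tau^{1/3}J .$$

Summing (10) from $l$ to $T-1$ gives $\psi_T\le\psi_l+2N(\tau)+cH(\tau)$. This holds pathwise, so $l$ need not be a stopping time.

Finally, for every $z'\in X$,

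$$F(\Pi_Xx_T)-F(z')\le BV|x_T-z'|\le\frac{|x_T-z'|^2}{2\lambda_T}+\frac{\lambda_TB^2V^2}2 .$$

Thus $\Delta(x_T)\le\psi_T+c\lambda_TV^2$, where $\lambda_T=\frac R5\varepsilon T^{-1/6}\le c\varepsilon\tau^{1/3}$. So (14) holds with

$$Z=c\Big(V^2+\sqrt{J/\varepsilon}+\frac J\varepsilon+\frac{N(\tau)+H(\tau)}{\varepsilon\tau^{1/3}}\Big).$$

Lemmas 2 and 3 and (16) give $\|Z\|_q\le c$. ∎

### 4.2 Distances Between Sublevel Sets

For $\mu>0$, define

$$S(\mu)=\{x:\bar F(x)\le\mu\},\qquad h(\mu)=\sup_{x\in S(2\mu)}\frac{\operatorname{dist}(x,S(\mu))}{(1+|x|)^2}.$$

Since $0\in S(\mu)$, we have $h(\mu)\le1/4$. Distances between successive sublevel sets of a convex function need not be summable, even in the plane [16]. A fixed power of them is summable, however. This suffices because Lemma 5 holds for every moment order.

**Lemma 6.**

*(a) If $p\in\partial\bar F(z)$ and $\bar F(z)\ge2\mu$, then $\mu\le|p|\,h(\mu)\,(1+|z|)^2$.*

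*(b) If $0<\mu_{j+1}\le\mu_j/2$ for all $j$, then $\sum_jh(\mu_j)^{(n+1)/2}\le c_n$, where $c_n$ depends only on $n$.*

**Proof of (a).** Let $z'$ be the projection of $z$ onto $S(\mu)$. Choose $x$ on the segment $[z',z]$ with $\bar F(x)=2\mu$. Then $\operatorname{dist}(x,S(\mu))=|x-z'|$. Also $|z'|\le|z|$, so $|x|\le|z|$. By convexity along the segment,

$$\frac\mu{|x-z'|}\le\frac{\bar F(x)-\bar F(z')}{|x-z'|}\le\frac{\bar F(z)-\bar F(z')}{|z-z'|}\le|p| .$$

The claim follows from $|x-z'|\le h(\mu)(1+|z|)^2$.

**Proof of (b).** Let $\mathbb B_r$ be the closed ball of radius $r$ about $0$, and put $K(\mu)=S(\mu)\cap\mathbb B_r$. Let

$$h_r(\mu)=\max_{x\in K(2\mu)}\operatorname{dist}(x,K(\mu))\le r .$$

Suppose that $h_r=h_r(\mu)>0$ is attained at $x$. Let $e$ be the unit vector pointing from $\Pi_{K(\mu)}x$ to $x$. Then $K(\mu)+\mathbb B_r$ lies in the half-space $\{y:\langle e,y-x\rangle\le r-h_r\}$. Hence the shell

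$$\big(K(2\mu)+\mathbb B_r\big)\setminus\big(K(\mu)+\mathbb B_r\big)$$

contains a cap of height $h_r$ of the ball $x+\mathbb B_r$. The base of this cap has radius $(2rh_r-h_r^2)^{1/2}\ge(rh_r)^{1/2}$. Its volume is therefore at least $c_n'h_r(rh_r)^{(n-1)/2}$, with $c_n'>0$.

The shells belonging to different $\mu_j$ are disjoint and lie in $\mathbb B_{2r}$. Comparing volumes gives

$$\sum_j\big(h_r(\mu_j)/r\big)^{(n+1)/2}\le c_n''. \tag{17}$$

For $x\in S(2\mu)$, let $l\ge0$ be the least integer with $|x|\le2^l$. Then $1+|x|\ge2^{l-1}$. Consequently,

$$h(\mu)\le\sup_{l\ge0}\ 2^{2-l}\cdot\frac{h_{2^l}(\mu)}{2^l}.$$

Raise this to the power $(n+1)/2$, bound the supremum by the sum over $l$, and apply (17) for each $l$. ∎

### 4.3 Objective Error and Distance to the Feasible Set

**Theorem 1 (Main Theorem).** *Let Assumption 1 hold.*

*(a) Let $T_0,T_1,\dots$ be positive integers with $T_{j+1}\ge2T_j$, and let $x^{(j)}$ be the final point of a run of length $T_j$. For every $q\ge2(n+1)$ and every $\delta>0$,*

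$$\sum_{j=0}^\infty\mathbf P\Big(\Delta(x^{(j)})>\frac\delta{\sqrt{T_j}}\Big)\le\frac c{\delta^q}, \tag{18}$$

*where $c$ depends only on $n,q,B,C,R$ and $|x_0-x^*|$.*

*(b) The outputs of Algorithm 1 satisfy*

$$\sqrt k\,\Delta(\hat x_k)\to0\qquad\text{almost surely and in }L^q\text{ for every }q<\infty .$$

*In particular, their EPO error is $o(1/\sqrt k)$. The last iterate of a single run satisfies $\mathbf E\Delta(x_T)=o(1/\sqrt T)$.*

*(c) Almost surely, $k\,d(\hat x_k)\to0$ and $\sqrt k\,|F(\hat x_k)-F^*|\to0$. If the optimal set is bounded, the distance from $\hat x_k$ to it tends to zero almost surely.*

**Proof of (a).** Consider a run of length $T\ge T_*$. Set

$$\mu=\frac{\delta\varepsilon}4,\qquad\tau=\max\{h(\mu)^{3/4},\ T^{-1/2}\}.$$

Both numbers are deterministic. Apply Lemma 5 with this $\tau$ and moment order $3q$.

Suppose that $\Delta(x_T)>\delta\varepsilon=4\mu$. By (14), either $\varepsilon\tau^{1/3}Z\ge2\mu$ or $\bar F(z)\ge2\mu$. In the second case, Lemma 6(a) gives

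$$\mu\le\varepsilon\,\frac{h(\mu)}\tau\,Z^3\le\varepsilon\tau^{1/3}Z^3 .$$

In both cases $\delta\le4\tau^{1/3}Z^3$. Markov's inequality yields

$$\mathbf P\big(\Delta(x_T)>\delta\varepsilon\big)\le c\delta^{-q}\tau^{q/3}\le c\delta^{-q}\big(h(\mu)^{q/4}+T^{-q/6}\big). \tag{19}$$

The levels $\mu_j=\delta/(4\sqrt{T_j})$ satisfy $\mu_{j+2}\le\mu_j/2$. Apply Lemma 6(b) to even and odd $j$ separately. Since $h\le1$ and $q/4\ge(n+1)/2$, we get $\sum_jh(\mu_j)^{q/4}\le2c_n$. So the bounds (19) sum to at most $c\delta^{-q}$.

Fewer than $T_*$ runs have $T_j<T_*$. Each of them contributes at most $c\delta^{-q}$, by (2), Lemma 2 and Markov's inequality.

**Proof of (b).** Put $Y_j=\sqrt{T_j}\,\Delta(x^{(j)})$. The Borel–Cantelli lemma, applied to (18) with $\delta=1,\frac12,\frac13,\dots$, gives $Y_j\to0$ almost surely.

Inequality (18) also gives $\mathbf P(\sup_jY_j>\delta)\le c\delta^{-q}$ for every large $q$. Thus $\sup_jY_j$ has all moments, and dominated convergence gives $Y_j\to0$ in every $L^q$. If $\hat x_k=x^{(j)}$, then $\sqrt k\,\Delta(\hat x_k)\le2Y_j$. This proves the claim for Algorithm 1.

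Every sequence of horizons tending to infinity has a subsequence with $T_{j+1}\ge2T_j$. Along that subsequence $\sqrt T\,\mathbf E\Delta(x_T)\to0$, which proves the claim for a single run.

**Proof of (c).** By Lemma 2 and (2),

$$\mathbf E\,d^2(x^{(j)})\le cT_j^{-3},\qquad\mathbf E\,\big|F(x^{(j)})-F(\Pi_Xx^{(j)})\big|\le cT_j^{-3/2}.$$

Hence $\sum_jT_j^2d^2(x^{(j)})$ and $\sum_j\sqrt{T_j}\,|F(x^{(j)})-F(\Pi_Xx^{(j)})|$ are almost surely finite. Together with (b), this gives the two limits.

If the optimal set is bounded, then $S(1)$ is compact by convexity. So $\{\hat x_k\}$ is almost surely bounded, and all its cluster points are optimal. ∎

**About the constants.** The constant in (18) is uniform over problems with the given parameters. The times at which the error exceeds $\delta/\sqrt{T_j}$ do depend on the problem. A minimax lower bound places one such time at a prescribed horizon, so it is consistent with Theorem 1. Lemma 6 uses finite dimension, and we do not claim that the exponent $2(n+1)$ is best possible.

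### 4.4 Optimality of the Rate

Let $\mathcal P$ be the following class of problems. We take $n=m=1$, $X=[0,1]$ and $f(x;v)=F(x)+vx$, where $F$ is convex and 1-Lipschitz. The oracle returns $G(x)+v_k$, where $G(x)\in\partial F(x)$ and the $v_k$ are independent standard normal variables. Every such problem satisfies Assumption 1.

A *method* is any measurable, possibly randomized procedure that queries this oracle sequentially and produces an output $\hat x_k$ after $k$ queries. The next proof follows the multiscale pattern of slow-rate constructions in statistics [20].

**Theorem 2 (No Faster Rate).** *For every method and every positive sequence $\varphi_k\to0$, there is a problem in $\mathcal P$ with a unique solution such that*

$$\limsup_{k\to\infty}\frac{\sqrt k\,\Delta(\hat x_k)}{\varphi_k}=\infty\ \text{ almost surely},\qquad\limsup_{k\to\infty}\frac{\sqrt k\,\mathbf E\Delta(\hat x_k)}{\varphi_k}=\infty. \tag{20}$$

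**Proof.** Suppose that two problems satisfy $\sup_x|G(x)-G'(x)|\le s$. Let $\mathbf P,\mathbf P'$ be the laws of the first $k$ rounds, including the method's own randomness. Under $\mathbf P$, their likelihood ratio is $L=\exp\sum_{i<k}(\nu_iv_i-\nu_i^2/2)$, with predictable $|\nu_i|\le s$. Hence $\mathbf EL=1$ and $\mathbf EL^2\le e^{ks^2}$. By the Cauchy–Schwarz inequality, every event $A$ determined by these rounds satisfies

$$\mathbf P'(A)\le\mathbf P(A)+\big(e^{ks^2}-1\big)^{1/2},\qquad\mathbf P'(A)\le\big(e^{ks^2}\,\mathbf P(A)\big)^{1/2}. \tag{21}$$

We construct nested closed intervals $[0,1]=U_0\supset U_1\supset\cdots$, slopes $s_i>0$ and times $1=k_0<k_1<\cdots$. Let $\mathbf P_i$ denote probability for the objective

$$F_i=\sum_{l=1}^is_l\operatorname{dist}(\cdot,U_l),\qquad F_0=0 .$$

For $\operatorname{dist}(\cdot,U_l)$, the oracle uses the subgradient $0$ on $U_l$ and $\pm1$ outside it. Write $\pi_k=\Pi_X\hat x_k$.

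*Choice at stage $i$.* Divide $U_{i-1}$ into $2^i$ equal intervals, and call their length $5\ell_i$. For a time $k_i$ to be chosen, put

$$s_i=\frac{i\,\varphi_{k_i}}{\ell_i\sqrt{k_i}}.$$

Since $\varphi_k\to0$, we can take $k_i>k_{i-1}$ so large that $(e^{k_is_i^2}-1)^{1/2}\le2^{-i}$ and

$$s_i\le2^{-i}/\sqrt{k_{i-1}}. \tag{22}$$

One of the $2^i$ intervals contains $\pi_{k_i}$ in its interior with $\mathbf P_{i-1}$-probability at most $2^{-i}$. Let $U_i$ be its middle fifth. By (21),

$$\mathbf P_i\big(\operatorname{dist}(\pi_{k_i},U_i)<\ell_i\big)\le3\cdot2^{-i}. \tag{23}$$

*Passage to the limit.* Let $F=\sum_{i\ge1}s_i\operatorname{dist}(\cdot,U_i)$. By (22), $F$ is 1-Lipschitz. Its minimum is $0$, attained only at the single point of $\bigcap_iU_i$.

By (22), the subgradients of $F$ and $F_i$ differ by at most $2^{-i}/\sqrt{k_i}$. So, by (21), the event in (23) has probability at most $5\cdot2^{-i}$ under $F$. Outside that event,

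$$\Delta(\hat x_{k_i})\ge s_i\ell_i=i\,\varphi_{k_i}/\sqrt{k_i}.$$

Taking expectations gives the second claim in (20), and the Borel–Cantelli lemma gives the first. ∎

### 4.5 A Brief Summary

| Result | Expected objective error | Almost sure statement |
|---|---|---|
| Liu, Gu and Wang [1] | $O(k^{-1/2+\gamma})$ | convergence, without a rate |
| Wang, Chen, Liu and Gu [4], bounded sets | $O(k^{-1/2})$ | convergence for square-summable steps |
| Theorem 1 | $o(k^{-1/2})$ | error $o(k^{-1/2})$ |
| Theorem 2, any method, on some problem | not $O(\varphi_kk^{-1/2})$ | error not $O(\varphi_kk^{-1/2})$ |

*Table 1: Rates without strong convexity. Here $\varphi_k\to0$ is any prescribed sequence.*

The sample sizes and weights enter Theorem 1 only through $C$. They affect the constant in (18), and the limit in Theorem 1(b) is zero for all of them.

## 5 Convergence Stability

### 5.1 Boundedness Probability

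Liu, Gu and Wang assess stability by the probability that the error stays below a given curve. Their Theorem 6 treats the solution error over a finite horizon, for strongly convex $F$ and exact subgradients. It is informative only when the effective number of sampled constraints exceeds $4/C^2$. For the objective error, Theorem 1 gives a bound over an infinite horizon under Assumption 1 alone.

**Corollary 1.** *Let Assumption 1 hold and let $q\ge2(n+1)$. For every $\delta>0$, Algorithm 1 satisfies*

$$\mathbf P\Big(\Delta(\hat x_k)\le\frac\delta{\sqrt k}\ \text{ for all }k\ge1\Big)\ge1-\frac c{\delta^q}.$$

*The expected total number of runs whose final error exceeds $\delta/\sqrt{T_j}$ is at most $c\delta^{-q}$.*

**Proof.** If $\Delta(\hat x_k)>\delta/\sqrt k$ for some $k$, then $\Delta(x^{(j)})>\delta/(2\sqrt{T_j})$ for some $j$. Both statements now follow from (18). ∎

The boundary $\delta/\sqrt k$ contains no iterated logarithm, and $M_k=1$ is allowed.

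### 5.2 Convergence to a Single Point

The authors of [1] exclude the steps $\alpha_k=1/\sqrt k$ because their convergence theorem requires square summability. The next theorem shows that the conflict between convergence to a point and the rate $1/\sqrt k$ holds for all methods.

**Theorem 3.** *Suppose that the outputs of a method converge almost surely on every problem in $\mathcal P$. Then there is a problem in $\mathcal P$ with a unique solution such that*

$$\limsup_{k\to\infty}\sqrt k\,\Delta(\hat x_k)=\infty\ \text{ almost surely},\qquad\limsup_{k\to\infty}\sqrt k\,\mathbf E\Delta(\hat x_k)=\infty .$$

**Proof.** We repeat the construction in Theorem 2 with $\varphi_k\equiv1$. The passage to the limit used only (22), (23) and the formula for $s_i$. So only the choice of $U_i$ and $k_i$ has to change.

Now $s_i=i/(\ell_i\sqrt{k_i})$, so $\Lambda=e^{k_is_i^2}=e^{i^2/\ell_i^2}$ does not depend on $k_i$. The sequence $\pi_k$ converges almost surely under $\mathbf P_{i-1}$. Hence there is a time $l$ such that

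$$\mathbf P_{i-1}\big(|\pi_k-\pi_l|>\ell_i\big)\le4^{-i}/\Lambda\qquad\text{for all }k\ge l .$$

Among the $2^i$ subintervals of $U_{i-1}$, choose one whose interior $O$ satisfies $\mathbf P_{i-1}(\pi_l\in O)\le2^{-i}$. Let $U_i$ be its middle fifth. Then take $k_i>\max\{l,k_{i-1}\}$ so large that (22) holds and $(e^{ls_i^2}-1)^{1/2}\le2^{-i}$.

Apply the first inequality of (21) to $l$ rounds and the second to $k_i$ rounds. This gives

$$\mathbf P_i(\pi_l\in O)\le2\cdot2^{-i},\qquad\mathbf P_i\big(|\pi_{k_i}-\pi_l|>\ell_i\big)\le2^{-i}.$$

Outside these two events, $\operatorname{dist}(\pi_l,U_i)\ge2\ell_i$ and therefore $\operatorname{dist}(\pi_{k_i},U_i)\ge\ell_i$. This proves (23). ∎

**About square-summable steps.** For the step sizes in Theorem 1 of [1], the iterates converge almost surely, and so do their step-weighted averages. By Theorem 3, neither has EPO error $O(1/\sqrt k)$ on every problem. Theorem 1 above therefore cannot be obtained by a sharper analysis of those outputs.

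## 6 Conclusion

With restarts and clipped, linearly decreasing steps, ICPM-SMC has objective error $o(1/\sqrt k)$ under its original assumptions, almost surely and in expectation. No method achieves a faster rate on all such problems, and any method with this rate must give up convergence to a single point on some of them. The best dependence of (18) on $\delta$ and on the dimension remains open.

## References

[1] J. Liu, Y. Gu, M. Wang. "Improved incremental constraint projection method by sampling multiple constraints." Manuscript, 2014.

[2] A. Nedić. "Random algorithms for convex minimization problems." *Mathematical Programming* 129, 2011.

[3] M. Wang, D. P. Bertsekas. "Stochastic first-order methods with random constraint projection." *SIAM Journal on Optimization* 26, 2016.

[4] M. Wang, Y. Chen, J. Liu, Y. Gu. "Random multi-constraint projection: stochastic gradient methods for convex optimization with many constraints." arXiv:1511.03760.

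[5] I. Necoara, N. K. Singh. "Stochastic subgradient for composite optimization with functional constraints." arXiv:2204.08204.

[6] A. Chakraborty, A. Nedić. "Randomized feasibility methods for constrained optimization with adaptive step sizes." *ICML*, 2026. arXiv:2601.20076.

[7] A. Agarwal, P. L. Bartlett, P. Ravikumar, M. J. Wainwright. "Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization." arXiv:1009.0571.

[8] O. Sebbouh, R. M. Gower, A. Defazio. "Almost sure convergence rates for stochastic gradient descent and stochastic heavy ball." *COLT*, 2021.

[9] P. Jain, D. Nagaraj, P. Netrapalli. "Making the last iterate of SGD information theoretically optimal." arXiv:1904.12443.

[10] M. Zamani, F. Glineur. "Exact convergence rate of the last iterate in subgradient methods." arXiv:2307.11134.

[11] Z. Liu, Z. Zhou. "Revisiting the last-iterate convergence of stochastic gradient methods." arXiv:2312.08531.

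[12] E. Gorbunov, M. Danilova, A. Gasnikov. "Stochastic optimization with heavy-tailed noise via accelerated gradient clipping." *NeurIPS*, 2020.

[13] D. Davis, D. Drusvyatskiy. "Stochastic model-based minimization of weakly convex functions." *SIAM Journal on Optimization* 29, 2019.

[14] W. Ou, A. Paudice, X. Wang. "Nearly tight almost sure convergence rates for the last iterate of SGD." arXiv:2611.24151.

[15] H. Asi, D. Levy, J. Duchi. "Adapting to function difficulty and growth conditions in private optimization." *NeurIPS*, 2021.

[16] J. Bolte, A. Daniilidis, O. Ley, L. Mazet. "Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity." *Transactions of the AMS* 362, 2010.

[17] R. M. Dudley. "Metric entropy of some classes of sets with differentiable boundaries." *Journal of Approximation Theory* 10, 1974.

[18] A. Shapiro. "Asymptotic analysis of stochastic programs." *Annals of Operations Research* 30, 1991.

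[19] S. Hanneke, M. Xu. "Universal rates of ERM for agnostic learning." *COLT*, 2025.

[20] L. Devroye. "Any discrimination rule can have an arbitrarily bad probability of error for finite sample size." *IEEE Transactions on Pattern Analysis and Machine Intelligence* 4, 1982.

[21] D. L. Burkholder. "Distribution function inequalities for martingales." *Annals of Probability* 1, 1973.

[22] A. M. Garsia. *Martingale Inequalities: Seminar Notes on Recent Progress.* Benjamin, 1973.
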